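\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Eb}{\overline E}
\parskip\smallskipamount

\title{Scheduling of energy storage with recharging\\ and without foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When heterogeneous energy stores only discharge, a policy which knows
  nothing of future demand can leave as little energy unserved as one with
  perfect foresight.  We determine exactly when this remains true for
  initially full stores which may also be recharged, from an external
  surplus or from each other.  The criterion is an explicit finite set of
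  conditions on the store parameters and the largest possible surplus.
  Whenever it holds we give an optimal policy and a formula for the minimum
  unserved energy.  For arbitrary stores without cross-charging, we show
  that one can always serve half of the energy which could be served with
  foresight, and that this fraction is best possible if the stores are
  subject to outages.
\end{abstract}

\section{Introduction and model}

An electricity system supplied largely by wind and sun passes repeatedly
between shortfall and surplus.  Its operator must decide which stores to
empty and which to fill before knowing what comes next.  If the stores only
discharge, this ignorance costs nothing.  The main theorem of Zachary,
Tindemans, Evans, Cruise and Angeli \cite[Theorem~2.1]{ZTECA}, which unifies
results of \cite{CZ,ETA1,ETA2} and earlier work, shows that the \emph{greedy
greatest-discharge-duration-first} (GGDDF) policy minimises unserved energy
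for every nonnegative demand and every horizon, and gives a formula for the
minimum.  The same paper treats cross-charging when demand is unimodal, and
recharging when the stores are scaled copies of one another.  For the
general problem it proposes a heuristic.

Later work has described exactly what may be served when the whole demand is
known \cite{ADS,MLA}, analysed one discharge followed by a complete recovery
\cite{ETA3}, and developed approximately optimal rules from value functions
\cite{Z}.  Lack of foresight is known to have a cost for some stores which
both absorb and supply energy \cite{LSPV}; see \cite{MRD} for a related
trade-off.  The idea of discharging the stores of greatest duration first
and recharging those of least duration first goes back to \cite{ETA2}.  It
performs best among the rules compared numerically in \cite{H}, and a greedy
rule with recharging is presented in \cite{ZZZX} as minimising expected
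unserved energy.  We know of no earlier characterisation of the stores for
which any such rule is optimal on every demand path.  The present paper
gives one.

We use the model of \cite{ZTECA}.  Each store $i$ in a finite set $S$ has a
capacity $\Eb_i>0$, maximum discharge and charge rates $P_i>0$ and $P'_i>0$,
and an efficiency $\eta_i\in(0,1]$.  A \emph{schedule} specifies measurable
rates $r_i(t)$ such that
\begin{equation}\label{eq:model}
  -P'_i\le r_i(t)\le P_i,\qquad
  E_i(t):=E_i(0)-\int_0^t r_i\;\in[0,\Eb_i].
\end{equation}
Unless we say otherwise the stores are full at time $0$.  Write
$x^\pm=\max(\pm x,0)$, and write $P(B)$, $r(B)$, $E(B,t)$, etc., for sums
over $B\subseteq S$.  The net output of store $i$ is
$y_i=r_i^+-r_i^-/\eta_i$.  Note that
\begin{equation}\label{eq:loss}
  r_i\ge\gamma y_i\quad\text{for }\eta_i\le\gamma\le1,
  \quad\text{strictly if $r_i<0$ and $\eta_i<\gamma$.}
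\end{equation}

The \emph{demand} $d$ is a locally integrable function, negative at times of
surplus.  We suppose that $d\ge-M$ for a given $M\in[0,\infty]$, and require
\begin{equation}\label{eq:balance}
  -d^-\le y(S)\le d^+.
\end{equation}
The \emph{unserved energy} is $U(T)=\int_0^Tu$, where $u=(d-y(S))^+$.  We
put $\chi=1$ if \emph{cross-charging} is permitted, i.e.\ if one store may
charge while another discharges, and $\chi=0$ if it is not.  Thus Sections
2, 3 and 4 of \cite{ZTECA} concern $(\chi,M)=(0,0)$, $(1,0)$ and
$(1,\infty)$ respectively.

A \emph{policy} assigns a schedule to each demand.  It is
\emph{non-anticipatory} if, for each $t$, the store levels on $[0,t]$ depend
only on the demand on $[0,t]$.  It is \emph{optimal} if, for every $d\ge-M$
and every $T$, it minimises $U(T)$ over all schedules, including those
chosen with full knowledge of $d$.

In Section~\ref{sec:opt} we state, for every $\chi$ and $M$, necessary and
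sufficient conditions for the existence of an optimal non-anticipatory
policy.  We construct the policy and compute its unserved energy, and
recover Theorems 2.1 and 4.1 of \cite{ZTECA} as the two extreme cases.
In Section~\ref{sec:nec} we prove that the conditions are necessary.
In Section~\ref{sec:gen} we consider what can be guaranteed when they fail.

\section{Optimal scheduling with recharging}\label{sec:opt}

Let $h_1<\dots<h_m$ be the distinct values of $\Eb_i/P_i$, and let the
\emph{class} $C_k$ consist of the stores with $\Eb_i/P_i=h_k$.  For
$0\le k\le m$ put
\[
  B_k=C_1\cup\dots\cup C_k,\qquad p_k=P(S\setminus B_k),
\]
so that $B_0=\emptyset$, $p_0=P(S)$ and $p_m=0$.  A set of stores is
\emph{full} if all its members are; in particular $B_0$ is always full.
Let $\eta=\max_i\eta_i$ and define
\begin{equation}\label{eq:ell}
  a_k(d)=(d-p_k)^+,\quad
  c_k(d)=\min\bigl(P'(B_k),\,\eta(\chi p_k-d)^+\bigr),\quad
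  \ell_k=a_k-c_k.
\end{equation}
Here $a_k$ is the part of the demand which only $B_k$ can supply, and $c_k$
bounds the rate at which $B_k$ can gain energy while the demand is met.  At
most one of them is nonzero.  The largest value of $c_k$ on $d\ge-M$ is
\[
  R_k=\min\bigl(P'(B_k),\,\eta(M+\chi p_k)\bigr).
\]
Define also
\begin{equation}\label{eq:V}
  V(T)=\sup\sum_\nu\left(\int_{I_\nu}\ell_{k_\nu}(d(t))\,dt
  -\Eb(B_{k_\nu})\right),
\end{equation}
the supremum being over all finite, possibly empty, families of disjoint
intervals $I_\nu\subseteq[0,T]$ and all indices $k_\nu\in\{0,\dots,m\}$.
The following bound is of the same kind as the aggregate constraints of
\cite{ADS,MLA}.

\begin{lemma}\label{lem:lower}
  Every schedule satisfies $r(B_k)+u\ge\ell_k(d)$ for each $k$.  Hence
  \begin{equation}\label{eq:cut}
    E(B_k,t)\le\Eb(B_k)-\int_s^t\ell_k(d)+U(t)-U(s),\qquad 0\le s\le t,
  \end{equation}
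  and $U(T)\ge V(T)$ for all $T$.
\end{lemma}

\begin{proof}
  We have $y(B_k)+u\ge d-p_k$.  If $d\ge p_k$ the first assertion follows
  from \eqref{eq:loss} with $\gamma=1$.  Let $d<p_k$.  Always
  $r(B_k)\ge-P'(B_k)$.  If $\chi=1$, then
  $r(B_k)+u\ge\eta(y(B_k)+u)\ge-\eta(p_k-d)$.  If $\chi=0$, then
  $y(B_k)\ge-d^-$, and so $r(B_k)\ge-\eta d^-$.  This proves the first
  assertion.  Integration gives \eqref{eq:cut}, and summing over disjoint
  intervals, using $E(B_k,t)\ge0$, gives $U\ge V$.
\end{proof}

We now define the \emph{levelling policy}, a version of the rule of
\cite{ETA2} which also cross-charges when $\chi=1$.  For the moment let $d$
be a step function, with finitely many steps in each bounded interval.  The
policy keeps the discharge-duration $E_i/P_i$ at a common value $x_k$ on each
class $C_k$, with $x_1\le\dots\le x_m$.  Put $x_0=0$ and $x_{m+1}=\infty$,
and call $k\in\{0,\dots,m\}$ a \emph{break} if $x_k<x_{k+1}$.  If $k_0$ is
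the least break, then $B_{k_0}$ is the set of empty stores.  A \emph{group}
is a maximal set of stores of equal discharge-duration.  It has the form
$B_k\setminus B_j$, where $k\ge1$ is a break and $j$ is the preceding break,
or $j=0$ if there is none.

Put $\hat u=a_{k_0}(d)$ and $b_0=\rho_0=0$.  For each break $k\ge1$ put
\begin{equation}\label{eq:policy}
  b_k=\begin{cases}0,&\text{if $B_k$ is full},\\
    c_k(d),&\text{otherwise},\end{cases}
  \qquad \rho_k=a_k(d)-b_k-\hat u.
\end{equation}
The group $B_k\setminus B_j$ is given the total rate $\rho_k-\rho_j$.  This
is shared in proportion to the $P_i$, among all its members if it is
nonnegative, and among those which are not full if it is negative.  The
rates are held until the demand changes, a break disappears or a class
fills, and are then recomputed.  We call the intervals between
recomputations \emph{phases}.  The policy is extended to general $d$ by
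continuity in the proof below.

\begin{theorem}\label{thm:main}
  Let $\chi\in\{0,1\}$ and $M\in[0,\infty]$.  An optimal non-anticipatory
  policy exists if and only if both of the following conditions hold.
  \begin{enumerate}
  \item[\rm(A)] If $M>0$, then $\eta_i=\eta$ for all $i\in S$.  If $\chi=1$,
    then $\eta_i=1$ for all $i\in B_{m-1}$.
  \item[\rm(B)] For all $1\le j\le k\le m$ and all $i\in C_j$,
    \[
      \frac{P'_i}{P_i}\ \ge\ \frac{R_k}{p_{j-1}-p_k}.
    \]
  \end{enumerate}
  In that case the levelling policy is optimal and, for every $d\ge-M$ and
  every $T$, the minimum unserved energy over $[0,T]$ is $V(T)$.
\end{theorem}

\begin{proof}
  Necessity is proved in Section~\ref{sec:nec}.  Here we assume (A) and (B).
  Until the last step $d$ is a step function.  We show, phase by phase, that
  the policy is feasible and that, if $m\ge2$,
  \begin{equation}\label{eq:inv}
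    x_2-x_1\le h_2-h_1.
  \end{equation}
  Suppose that this holds at the start of a phase, as it does at time $0$.

  \emph{Step 1: discharge rates.}  If $\hat u>0$, then $b_k=0$ and
  $\rho_k=p_{k_0}-p_k$ for every break $k$.  The empty stores are then idle
  and all others discharge at their maximum rates.  If $\hat u=0$, then
  $a_j=0$ for $j\le k_0$, so the empty stores do not discharge.  Further,
  for any group $B_k\setminus B_j$,
  \[
    b_j-b_k\le(p_j-d)^+-(p_k-d)^+.
  \]
  Indeed, if $B_k$ is full the left side is zero.  Otherwise it is at most
  $c_j-c_k$, and we use \eqref{eq:ell} with $P'(B_j)\le P'(B_k)$ and
  $\eta\le1$.  Adding $a_k-a_j$ gives $\rho_k-\rho_j\le p_j-p_k$, so the
  discharge limits are respected.

  \emph{Step 2: charge rates.}  Suppose that $B_k\setminus B_j$ is charged.
  Then $\hat u=0$ and $b_k>b_j$.  Hence $d<\chi p_k$, $a_j=a_k=0$, and the
  group gains energy at rate $b_k-b_j\le R_k$.  There are two cases.

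  (I) $B_j$ is full.  It is then idle.  Since $b_k>0$, some member of the
  group is not full.  Only the lowest class $C_{j+1}$ of the group can be
  full, and if it is then it too is idle.

  (II) $B_j$ is not full.  Then $c_j<c_k\le\eta(\chi p_j-d)^+$, so that
  $b_j=c_j=P'(B_j)$ and hence $R_j=P'(B_j)$.  But (B) with $k=j$, multiplied
  by $P_i$ and summed over $C_j$, gives
  \begin{equation}\label{eq:diag}
    R_j\le P'(C_j).
  \end{equation}
  Therefore $j=1$, and $x_1$ rises at speed $\sigma=P'(C_1)/P(C_1)$.  Since
  $x_1<h_1$, it follows from \eqref{eq:inv} that no member of the group is
  full.  Condition (B) also gives $R_k\le\sigma(p_0-p_k)$, whence
  $b_k-b_1\le\sigma(p_1-p_k)$.  Thus $x_2$ rises at speed at most $\sigma$.

  In both cases the stores charged form a set $C_l\cup\dots\cup C_k$.  Each
  is charged at rate at most $P_iR_k/(p_{l-1}-p_k)$, and this is at most
  $P'_i$ by (B).  So \eqref{eq:model} holds throughout the phase, which has
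  positive length, and the $x_k$ remain ordered.  A new break $l$ can arise
  only in case (I), when $C_{l+1}$ is charged and $B_l$ is full throughout
  the phase.

  \emph{Step 3: preservation of \eqref{eq:inv}.}  This is clear if $C_1$
  remains full.  Otherwise $x_2-x_1$ does not increase, for the following
  reasons.  If $C_1$ and $C_2$ are in the same group, they move together.
  Suppose that they are not.  If $C_1$ discharges, then $d>p_1$, and $C_2$
  discharges at its maximum rate.  If $C_2$ is charged, we are in case (II).
  In the remaining case $x_1$ does not fall and $x_2$ does not rise.

  \emph{Step 4: phases do not accumulate.}  Consider an interval on which
  $d$ is constant.  We claim that if $B_{l-1}$ is full at some time and
  $C_l$ later discharges, then $C_l$ is never charged again in this
  interval.  The first store of $B_l$ to discharge after that time lies in a
  group $B_k\setminus B_j$ with $B_j$ full, and this forces $d>p_k$.  The
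  group containing $C_l$ then also has an upper index $k'$ with $d>p_{k'}$.
  Such a group is not charged and so does not split, while merging cannot
  lower its upper index.  This proves the claim.

  By Step 2 and \eqref{eq:inv}, $B_{l-1}$ is full whenever $C_l$ fills or
  the break $l-1$ is created.  Neither event can recur unless $C_l$ is
  discharged and then charged, so each occurs at most once in the interval.
  Breaks therefore also disappear only finitely often.

  \emph{Step 5: the constraint \eqref{eq:balance}.}  We have
  $r(S)=\rho_m=d^+-b_m-\hat u$, so that
  \begin{equation}\label{eq:lin1}
    -\eta d^-\le r(S)\le d^+.
  \end{equation}
  If $M=0$ then $C_m$ is never charged, and if also $\chi=0$ then no store
  is.  Hence, by (A),
  \begin{equation}\label{eq:lin2}
    r_i\ge0\quad\text{whenever }\eta_i<\eta.
  \end{equation}
  If $\chi=0$ or $m=1$, then $c_k=\min(P'(B_k),\eta d^-)$.  In that case no
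  group is charged when $d\ge0$; and none discharges when $d<0$, since $b_k$
  is nondecreasing in $k$.  Thus
  \begin{equation}\label{eq:lin3}
    -\eta d^-\le r_i\le d^+\quad\text{for all $i$, if $\chi=0$ or $m=1$,}
  \end{equation}
  which excludes cross-charging.  If instead $\chi=1$ and $m\ge2$, then
  $\eta=1$ and $y(S)=r(S)$.  In either case
  \eqref{eq:lin1}--\eqref{eq:lin3} imply \eqref{eq:balance}, and imply that
  $u=(d-r(S))^+$.  In particular $u=\hat u$.

  \emph{Step 6: optimality.}  Suppose that $k$ is a break at some time in a
  phase, endpoints included.  Then either $B_k$ is full throughout the
  phase, or $k$ is a break at its start and
  \begin{equation}\label{eq:tight}
    r(B_k)+u=\ell_k(d)
  \end{equation}
  throughout.  For new breaks this was noted in Step 2.  For the others,
  \eqref{eq:policy} gives \eqref{eq:tight} unless $B_k$ is full and $c_k>0$,
  in which case $B_k$ is idle.

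  Now let $k$ be a break at a time $t$ at which $B_k$ is not full.  Go
  backwards through the phases until reaching one at whose start $s$ the set
  $B_k$ is full.  By the preceding paragraph \eqref{eq:tight} holds on all
  of $(s,t)$.  Therefore
  \begin{equation}\label{eq:trace}
    \text{if $k$ is a break at time $t$, then \eqref{eq:cut} is an equality
    for some $s\le t$,}
  \end{equation}
  where we take $s=t$ if $B_k$ is full at time $t$.

  We prove $U\le V$ by induction over phases.  Since $V$ is nondecreasing
  and $U$ is continuous, it is enough to consider a time $t$ interior to a
  phase in which $u>0$.  Let this phase start at $s_0$.  The stores of
  $B_{k_0}$ are empty at time $t$, so for some $s\le s_0$
  \[
    U(t)=U(s)+\int_s^t\ell_{k_0}(d)-\Eb(B_{k_0}).
  \]
  For $k_0\ge1$ this is \eqref{eq:trace}; for $k_0=0$ it holds with $s=s_0$,
  because then $u=\ell_0(d)$.  Since $U(s)\le V(s)$, the right side is at
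  most $V(t)$.  By Lemma~\ref{lem:lower}, $U=V$ and the policy is optimal.

  \emph{Step 7: general demand.}  Define
  \begin{equation}\label{eq:Z}
    Z_k(t)=\Eb(B_k)+V(t)-\sup_{0\le s\le t}
    \Bigl(V(s)+\int_s^t\ell_k(d)\Bigr).
  \end{equation}
  By \eqref{eq:cut} and \eqref{eq:trace}, $E(B_k,t)\le Z_k(t)$ for all $k$,
  with equality when $k$ is a break or $k=0$.  The polygonal line through the
  points $(p_k,E(B_k,t))$ has slopes $-x_k$.  It is thus convex, and has
  vertices only where equality holds.  Hence it is the greatest convex
  minorant of the points $(p_k,Z_k(t))$.  This determines all the store
  levels at time $t$ from the demand on $[0,t]$.  As each $\ell_k$ is
  $1$-Lipschitz, the levels are Lipschitz functions of $d\in L^1[0,t]$,
  uniformly in $t$.

  Use the same formula to define the levels for any $d\ge-M$; the resulting
  policy is non-anticipatory.  Approximate $d$ locally in $L^1$ by step
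  functions $d_n\ge-M$.  The levels converge locally uniformly, and so the
  bounded rates converge weakly.  The constraints \eqref{eq:model} and
  \eqref{eq:lin1}--\eqref{eq:lin3} are linear in the rates and pass to the
  limit, which is therefore a schedule.  Finally
  $U(T)=\int_0^T(d-r(S))^+\le V(T)$, by weak lower semicontinuity and the
  continuity of $V(T)$ in $d$.  Lemma~\ref{lem:lower} gives equality.
\end{proof}

Since the theorem holds path by path, it has the following consequence.

\begin{corollary}
  Assume {\rm(A)} and {\rm(B)}.  For any random demand $d\ge-M$, the
  levelling policy minimises the expectation and every quantile of $U(T)$.
  A given demand can be completely served on $[0,T]$ if and only if
  $\int_s^t\ell_k(d)\le\Eb(B_k)$ for all $k$ and all $0\le s\le t\le T$.
\end{corollary}

\begin{remark}
  When $\chi=0$ and $M=0$, conditions (A) and (B) always hold and the
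  levelling policy is the GGDDF policy.  Any initial configuration is
  covered, since we may discard empty stores and take the initial levels as
  capacities.  Here $\ell_k$ is nonnegative and nondecreasing in $k$, so any
  family in \eqref{eq:V} may be replaced by the single interval $[0,T]$ with
  the largest of its indices.  Thus
  \[
    V(T)=\max_k\Bigl(\int_0^T(d-p_k)^+-\Eb(B_k)\Bigr).
  \]
  This is the formula of \cite[Theorem~2.1]{ZTECA}, because the energy-power
  transform of the stores is the polygonal line through the points
  $(p_k,\Eb(B_k))$, while that of the demand is convex and decreasing.
\end{remark}

\begin{remark}
  The proof applies to any initial configuration in which the durations are
  constant on classes, are ordered, and satisfy \eqref{eq:inv}.  One need
  only replace $\Eb(B_k)$ by $E(B_k,0)$ for intervals starting at time $0$.
  When $M=\infty$ we have $R_k=P'(B_k)$, and \eqref{eq:diag} forces $m=1$.
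  Conditions (A) and (B) then say that $\Eb_i/P_i$, $P'_i/P_i$ and $\eta_i$
  are all independent of $i$.  We thus recover \cite[Theorem~4.1]{ZTECA},
  and find that its assumptions on the store parameters are necessary.
\end{remark}

Between these extremes the theorem covers stores of arbitrarily different
durations.

\begin{corollary}\label{cor:distinct}
  Let the stores be $1,\dots,m$, where $m\ge2$ and $\Eb_k/P_k$ is strictly
  increasing in $k$.  Then {\rm(B)} is equivalent to
  \[
    P'_k\ge\eta(M+\chi p_k)\ \text{ for }k\ge2,\qquad
    P'_1\ge\frac{P_1}{P_1+P_2}\,\eta(M+\chi p_2).
  \]
  In particular, let the stores be lossless with $P'_k=P_k$, let demand be
  nonnegative, and allow cross-charging.  Then an optimal non-anticipatory
  policy exists if and only if $P_k\ge P_{k+1}+\dots+P_m$ for $2\le k<m$.
\end{corollary}

\begin{proof}
  For $k\ge2$ we have $P'_k<P'(B_k)$, so $R_k\le P'_k$ if and only if
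  $\eta(M+\chi p_k)\le P'_k$.  When this holds for all $k\ge2$, the sequence
  $R_k=\eta(M+\chi p_k)$ is nonincreasing in $k\ge2$.  Since also
  $R_1\le P'_1$, the only further inequality required by (B) is that with
  $(j,k)=(1,2)$.
\end{proof}

\begin{example}
  For two lossless stores with cross-charging, the levelling policy is
  optimal for every nonnegative demand, however many peaks it has.  Take the
  stores of \cite[Example~3.1]{ZTECA}, with $(\Eb_1,P_1)=(2,2)$,
  $(\Eb_2,P_2)=(4,1)$ and $P'_i=P_i$.  Let $d=3$ on $[0,1]\cup[2,3]$ and
  $d=0$ in between.  The policy moves one unit from store 2 to store 1
  between the peaks, and leaves one unit unserved.  This value of
  \eqref{eq:V} is attained by the interval $[0,3]$ with $k=1$.  The GGDDF
  policy leaves two units unserved.
\end{example}

\section{Necessity of the conditions}\label{sec:nec}

We complete the proof of Theorem~\ref{thm:main}.  Only step demands are
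needed.  Say that a configuration \emph{reaches level $\tau$} if
$E_i\ge\min(\Eb_i,\tau P_i)$ for every $i$.

\begin{lemma}\label{lem:dom}
  Let $E_i$ be the store levels under an optimal non-anticipatory policy.
  Let $E_i^*$ be those under any schedule for the same demand which has the
  same unserved energy on $[0,t]$.  Then
  \begin{enumerate}
  \item[\rm(i)] $E(S,t)\ge E^*(S,t)$;
  \item[\rm(ii)] if $E^*(t)$ reaches level $\tau$, then so does $E(t)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Replace the demand on $(t,t+\tau]$ by $P(S)$.  This does not change
  $E(t)$.  In that interval the policy serves at most
  $\sum_i\min(E_i(t),\tau P_i)$, while the other schedule can be continued
  so as to serve $\sum_i\min(E_i^*(t),\tau P_i)$.  By optimality the first
  sum is at least the second.  Large $\tau$ gives (i).  In (ii) every term of
  the second sum has its greatest possible value, and so therefore has every
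  term of the first.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
  Let $\pi$ be an optimal non-anticipatory policy.

  \emph{Equal efficiencies.}  Suppose that $M>0$.  Let $d=P(S)$ on
  $[0,h_m]$.  All the stored energy can be served, so $\pi$ empties every
  store.  Follow this with a small surplus $\mu$ for a short time
  $\varepsilon$.  It is possible to put some energy into every store, so by
  Lemma~\ref{lem:dom}(ii) the policy $\pi$ does so.  It is also possible to
  store $\eta\mu\varepsilon$ in a most efficient store, so by
  Lemma~\ref{lem:dom}(i) the policy stores at least this much.  By
  \eqref{eq:loss} with $\gamma=\eta$, these conclusions are compatible only
  if $\eta_i=\eta$ for all $i$.

  \emph{A forced configuration.}  Fix $1\le j\le k\le m$ and put
  $G=C_j\cup\dots\cup C_k$.  With $h_0=0$ and $h_{m+1}=\infty$, choose
  $0<\delta<\min(h_j-h_{j-1},\,h_{k+1}-h_k)$, and set
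  \[
    t_1=h_k-h_j,\qquad t_2=t_1+\delta,\qquad \theta=h_j-\delta/2.
  \]
  Define a \emph{reference schedule} on $[0,t_2]$ as follows.  The stores of
  $B_{j-1}$ are idle, and those outside $B_k$ discharge at their maximum
  rates.  Each store of $G$ discharges at its maximum rate until its duration
  is $h_j$, waits until $t_1$, and then discharges at half its maximum rate.
  Let $d$ on $[0,t_2]$ be the total output of this schedule.

  At time $t_2$ the reference schedule has $B_{j-1}$ full, $G$ at duration
  $\theta$, and all other durations greater than $h_j$.  The policy $\pi$
  must also serve all the demand, and by Lemma~\ref{lem:dom}(ii) it reaches
  level $\theta$ at $t_2$.  On the other hand Lemma~\ref{lem:lower} gives
  $r(B_k)\ge d-p_k$, so that $\pi$ leaves no more energy in $B_k$ than the
  reference schedule does.  Hence
  \begin{equation}\label{eq:forced}
    E_i(t_2)=\theta P_i\quad\text{for all }i\in G.
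  \end{equation}

  \emph{No losses in cross-charging.}  Let $\chi=1$ and $j=k<m$, and
  continue with $d=0$ for a short time.  By cross-charging a little from
  $C_m$, the reference schedule can reach a level greater than $\theta$.
  Thus $\pi$ must charge every store of $C_k$.  If one of these has
  $\eta_i<1$, then by \eqref{eq:loss} with $\gamma=1$ the policy ends with
  total energy less than $\Eb(S)-\int_0^{t_2}d$.  The reference schedule
  retains this amount by remaining idle, contrary to
  Lemma~\ref{lem:dom}(i).  This completes the proof of (A).

  \emph{Charge rates.}  Return to general $j\le k$; we may assume that
  $R_k>0$.  Then either $M>0$, or $\chi=1$ and $k<m$, so by (A) all stores
  of $B_k$ have efficiency $\eta$.  Choose $w_i\in[0,P'_i]$, $i\in B_k$,
  with sum $R_k$.  For small $\varepsilon>0$, let $d=-\min(M,R_k/\eta)$ on
  $(t_2,t_2+\varepsilon]$, and put
  \[
    \theta'=\theta+\varepsilon R_k/P(G)<h_j.
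  \]
  Alter the reference schedule on $[t_1,t_2]$ so that each $i\in B_k$
  discharges at the constant rate which leaves it holding
  $\min(\Eb_i,\theta'P_i)-\varepsilon w_i$ at time $t_2$.  The sum of these
  amounts is $\Eb(B_{j-1})+\theta P(G)$, as before, so the same demand is
  served.  The new rates are $\varepsilon w_i/\delta$ on $B_{j-1}$ and
  $P_i/2+O(\varepsilon)$ on $G$, and so are feasible for small
  $\varepsilon$.

  On $(t_2,t_2+\varepsilon]$ charge each $i\in B_k$ at rate $w_i$.  This
  needs power $R_k/\eta\le M+\chi p_k$.  Whatever the surplus does not
  provide is at most $\chi p_k$, and is drawn from the stores outside $B_k$,
  whose durations stay above $h_j$ for small $\varepsilon$.  The altered
  schedule reaches level $\theta'$ at time $t_2+\varepsilon$, and therefore
  so does $\pi$.  By \eqref{eq:forced}, each $i\in G$ must then satisfy
  $\varepsilon P'_i\ge(\theta'-\theta)P_i$.  As $P(G)=p_{j-1}-p_k$, this
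  gives (B).
\end{proof}

\section{Arbitrary sets of stores}\label{sec:gen}

When (A) or (B) fails, foresight has some value, and we now bound it.  Except
in the last example we take $\chi=0$.  We write $W(T)=\int_0^Td^+-U(T)$ for
the energy served.  The rate limits may now be bounded measurable functions
$P_i(t),P'_i(t)\ge0$ which, like the demand, are revealed as time passes.
An \emph{outage} of store $i$ is a period in which both are zero.

Let $v_i=1-E_i/\Eb_i$.  Let $K(t)$ be the set of rate vectors permitted at
time $t$ by the rate limits, by \eqref{eq:balance} and by the absence of
cross-charging, the store levels being disregarded.  The
\emph{state-of-charge policy} chooses $r(t)\in K(t)$ to maximise
\begin{equation}\label{eq:F}
  \sum_ir_i^+-\sum_iv_i(t)\,r_i.
\end{equation}
It thus discharges in increasing order of $v_i$ and charges in decreasing
order of $\eta_iv_i$.  These are the priorities of \cite[Proposition~2]{Z}
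for a quadratic value function, a choice familiar from the control of queues
\cite{Neely}.

The policy is well defined.  The set $K(t)$ is compact and convex and
\eqref{eq:F} is linear on it.  The equations $\Eb_i\dot v_i=r_i$ therefore
form a differential inclusion whose right side is bounded, measurable in $t$
and upper semicontinuous in $v$, with nonempty compact convex values.  Such
an inclusion has an absolutely continuous solution \cite[\S5]{Dei}.  Any two
solutions satisfy $\sum_i(v_i-\tilde v_i)(r_i-\tilde r_i)\le0$, so
$\sum_i\Eb_i(v_i-\tilde v_i)^2$ is nonincreasing.  The solution is thus
unique, and hence non-anticipatory.  Finally, a maximiser has $r_i\le0$ if
$v_i>1$ and $r_i\ge0$ if $v_i<0$, so each $v_i$ remains in $[0,1]$.

Part (a) below is analogous to the factor-two bound for multi-queue
switches \cite{AR}, in which, however, the controller does not choose where
arrivals are placed.  The proof of (b) adapts the shrinking-neighbourhood
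construction of online matching \cite{KP}, running it in both directions at
once.

\begin{theorem}\label{thm:half}
  {\rm(a)} For any initially full stores, any demand and any $T$, the
  state-of-charge policy serves at least half of the energy $W^*(T)$ served
  by any schedule without cross-charging.  From an arbitrary common initial
  configuration, $W^*(T)\le2W(T)+\Eb(S)/2$.

  {\rm(b)} If outages are allowed, no fraction greater than $1/2$ can be
  guaranteed for all sets of stores by non-anticipatory policies, even with
  an additive constant depending on the stores.
\end{theorem}

\begin{proof}
  (a) Let $r^*$ and $v^*$ refer to the other schedule, and put
  \[
    \Phi=\sum_i\Eb_i\bigl(v_i(1-v_i^*)+\tfrac12v_i^2\bigr)\ge0.
  \]
  Almost everywhere,
  \[
    \dot\Phi=\sum_i(1-v_i^*)\,r_i+\sum_iv_i(r_i-r_i^*).
  \]
  The first sum is at most $\sum_ir_i^+=\dot W$.  The second is at most
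  $\dot W-\dot W^*$, since $r$ maximises \eqref{eq:F} and $r^*\in K(t)$.
  Hence $W^*(T)\le2W(T)+\Phi(0)$.  Here
  $\Phi(0)=\sum_i\Eb_i\bigl(v_i(0)-v_i(0)^2/2\bigr)$, which is zero for full
  stores and is never more than $\Eb(S)/2$.

  (b) Fix $q\ge2$ and a non-anticipatory policy.  Take $2q^2$ lossless stores
  of unit capacity and unit rates, arranged in batches
  $X_1,\dots,X_q,Y_1,\dots,Y_q$ of $q$ stores each.  To \emph{offer} a demand
  or surplus to a batch means to present it for unit time while all other
  stores are on outage.  Begin by offering a demand $q$ to each $Y_k$.  Then
  repeat the following round.
  \begin{enumerate}
  \item For each $k$, offer a demand $1$ to $X_k$ and a surplus $1$ to $Y_k$.
  \item For each $k$, exchange between the two batches the store of $X_k$ in
    which the policy holds most energy and the store of $Y_k$ in which it
    holds least.
  \item Offer a demand $q$ to $X_q$ and a surplus $q$ to $Y_1$.  Then move
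    every batch one place round the cycle
    $X_1\to\dots\to X_q\to Y_q\to\dots\to Y_1\to X_1$.
  \end{enumerate}
  A schedule with foresight uses, in stage 1, just those stores which are
  about to be exchanged.  It starts every round with all the $X_k$ full and
  all the $Y_k$ empty, and serves $2q$ per round.

  For the policy, take long-run averages per round along any subsequence on
  which they all converge.  Let $w$ be the average energy served.  Let
  $\xi_k$ and $\zeta_k$ be the average energies in $X_k$ and $Y_k$ just
  before stage 2, and let $f_k$ be the average net energy which the exchange
  carries from $X_k$ to $Y_k$.  The choice of stores gives
  $\xi_k-\zeta_k\le qf_k$.  The batch which enters position $X_1$ holds at
  most $q$, so conservation of energy in $X_1\cup\dots\cup X_q$ gives
  \begin{equation}\label{eq:cons}
    w+\sum_kf_k\le q.
  \end{equation}

  Now follow a batch from just after the exchange in position $X_k$ to just
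  before the exchange in position $Y_k$.  On average it starts with
  $\xi_k-f_k$, ends with $\zeta_k$, serves at least $w-k$ and absorbs at most
  $q-k+1$.  For $j>k$, the amount $f_j$ lost at $X_j$ is regained at $Y_j$.
  Hence
  \[
    w\le q+1+\xi_k-\zeta_k-f_k\le q+1+(q-1)f_k.
  \]
  If $w>q+1$ then every $f_k$ is positive, contradicting \eqref{eq:cons}.
  Thus in the long run the policy serves at most a fraction $(q+1)/(2q)$ of
  what is possible, and $q$ is arbitrary.
\end{proof}

The remaining examples have constant rate limits.  The first shows that the
heuristic of \cite[Section~4]{ZTECA}, which discharges by GGDDF and charges
first the stores that would take longest to fill, does not have the
guarantee of Theorem~\ref{thm:half}(a).

\begin{example}
  Let $N\ge2$ be an integer.  Take two lossless stores: a fast one of
  capacity $1$ and rates $N$, and a slow one of capacity $N$ and rates $1$.
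  A \emph{slow} unit of demand or surplus has power $1$ and length $1$; a
  \emph{fast} unit has power $N$ and length $1/N$.  Present $N$ pairs (slow
  demand, fast surplus), then $N+1$ slow demands, then $N$ pairs (slow
  surplus, fast demand).  Using the fast store for every pair serves all
  $3N+1$ units.  The heuristic uses only the slow store for the pairs, and
  serves $N$, $2$ and $1$ units in the three parts.  The ratio tends to
  $1/3$.
\end{example}

\begin{example}\label{ex:45}
  A fixed fraction may be lost even without outages.  Take two lossless
  stores of capacity $1$, with rates $N$ and $1$.  Present a slow unit of
  demand, and let a non-anticipatory policy draw $\alpha$ from the fast
  store.  If a fast demand follows, the policy serves at most $2-\alpha+1/N$
  in all, where $2$ was possible.  If instead a fast surplus and two slow
  demands follow, it serves at most $2+\alpha+1/N$, where $3$ was possible.
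  One of these ratios is at most $4/5+O(1/N)$.
\end{example}

Finally, with cross-charging and unequal efficiencies no positive fraction
can be guaranteed for all sets of stores.  The next example embeds in our
model the standard extremal example for prophet inequalities with dependent
variables \cite{HK}.

\begin{example}
  Let $\chi=1$, and let $L$ and $N$ be large.  Store $0$ is lossless, with
  capacity $1$ and rates $L$.  For $1\le k\le n$, store $k$ has $\Eb_k=N$,
  $P_k=1$, $\eta_k=2^{k-n}$ and $P'_k=\eta_kL^{-k}$.  A round consists of a
  surplus $L$ for time $1/L$, followed by a pause ($d=0$) of length $L^J$,
  where $J\in\{1,\dots,n\}$ and $\Pr(J\ge k)=2^{1-k}$.  A cycle consists of
  $N$ independent rounds followed by a demand $1$ for time $nN+1$.  With
  foresight, each surplus can be passed through store $0$ to store $J$.  This
  yields on average at least $n2^{-n}$ per round.

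  Consider a non-anticipatory policy, and let $H=\sum_{k\ge1}E_k$.  Divide a
  pause into stages ending at times $L,L^2,\dots$ after its start.  Let $e_0$
  be the content of store $0$ at that start, and $e_k$ its content at the end
  of stage $k$ should the pause last so long.  These numbers do not depend on
  $J$.  By \eqref{eq:loss} with $\gamma=\eta_k$, during a pause
  $\dot H\le\eta_kr_0+\sum_{j>k}P'_j$.  So $H$ gains at most
  $\eta_k(e_{k-1}-e_k)+n/L$ in stage $k$, and it gains at most $n/L$ during
  the surplus.  As $\eta_k\Pr(J\ge k)=2^{1-n}$, its expected gain per round
  is at most $2^{1-n}+(n^2+n)/L$.  The energy served at the end of a cycle
  exceeds the accompanying fall in $H$ by at most $1$.  For large $L$ and
  $N$, and over many cycles, the policy therefore serves in expectation at
  most a fraction $3/n$ of what is possible.
\end{example}

\section{Concluding remarks}

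Theorem~\ref{thm:main} settles, for initially full stores, when foresight can
be dispensed with entirely.  Its conditions are fairly mild for lossless
stores which only exchange energy among themselves.  They become demanding
when large surpluses occur, since every class other than the shortest must
then be able to absorb the whole surplus on its own.  By
Section~\ref{sec:nec}, no other policy can avoid this restriction.

Some questions remain.  With constant rate limits and no cross-charging, we
have shown only that the best fraction which can be guaranteed lies between
$1/2$ and $4/5$; our proof that $1/2$ is sharp uses outages.  We have not
determined the corresponding fraction for lossless stores with
cross-charging, nor characterised optimality from an arbitrary partly charged
initial configuration.

\begin{thebibliography}{99}

\bibitem{ADS} D.~Angeli, Z.~Dong and G.~Strbac.  On optimal coordinated
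  dispatch for heterogeneous storage fleets with partial availability.
  \emph{IEEE Trans. Control Netw. Syst.} 10 (2023), 1137--1148.

\bibitem{AR} Y.~Azar and Y.~Richter.  Management of multi-queue switches in
  QoS networks.  \emph{Algorithmica} 43 (2005), 81--96.

\bibitem{CZ} J.~Cruise and S.~Zachary.  Optimal scheduling of energy storage
  resources.  arXiv:1808.05901.

\bibitem{Dei} K.~Deimling.  \emph{Multivalued Differential Equations}.
  De Gruyter, 1992.

\bibitem{ETA1} M.~P. Evans, S.~H. Tindemans and D.~Angeli.  A graphical
  measure of aggregate flexibility for energy-constrained distributed
  resources.  arXiv:1805.09315.

\bibitem{ETA2} M.~P. Evans, S.~H. Tindemans and D.~Angeli.  Minimizing
  unserved energy using heterogeneous storage units.  \emph{IEEE Trans. Power
  Syst.} 34 (2019), 3647--3656.

\bibitem{ETA3} M.~P. Evans, S.~H. Tindemans and D.~Angeli.  Flexibility
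  framework with recovery guarantees for aggregated energy storage devices.
  arXiv:2110.08549.

\bibitem{H} P.~Q. Hanser.  Resource adequacy with renewables and storage,
  Part IV: storage fleets, coupled reservoirs, and fuel security.
  arXiv:2612.01859.

\bibitem{HK} T.~P. Hill and R.~P. Kertz.  A survey of prophet inequalities in
  optimal stopping theory.  \emph{Contemp. Math.} 125 (1992), 191--207.

\bibitem{KP} B.~Kalyanasundaram and K.~R. Pruhs.  An optimal deterministic
  algorithm for online $b$-matching.  \emph{Theoret. Comput. Sci.} 233
  (2000), 319--325.

\bibitem{LSPV} S.~Li, A.~Shetty, K.~Poolla and P.~Varaiya.  Optimal resource
  procurement and the price of causality.  arXiv:1906.02907.

\bibitem{MRD} D.~Madjidian, M.~Roozbehani and M.~A. Dahleh.  Emulating
  batteries with deferrable energy demand: fundamental trade-offs and
  scheduling policies.  arXiv:1611.03765.

\bibitem{MLA} K.~Mukhi, G.~Loho and A.~Abate.  Exact characterization of
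  aggregate flexibility via generalized polymatroids.  arXiv:2503.23458.

\bibitem{Neely} M.~J. Neely.  \emph{Stochastic Network Optimization with
  Application to Communication and Queueing Systems}.  Morgan \& Claypool,
  2010.

\bibitem{Z} S.~Zachary.  Scheduling and dimensioning of heterogeneous energy
  stores, with applications to future GB storage needs.  arXiv:2112.00102.

\bibitem{ZTECA} S.~Zachary, S.~Tindemans, M.~Evans, J.~Cruise and D.~Angeli.
  Scheduling of energy storage.  \emph{Phil. Trans. R. Soc. A} 379 (2021);
  arXiv:2006.16979.

\bibitem{ZZZX} Q.~Zhang, F.~Zhao, T.~Zheng and L.~Xie.  Reformulating energy
  storage capacity accreditation problem with marginal reliability impact.
  arXiv:2601.22096.

\end{thebibliography}
\end{document}
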